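# Perfect with Fewer Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the probability that a Bayesian network with $m$ discrete variables and random $b$-bit parameters is not perfect. The bound of Meek and Chickering contains a factor $2^m$, and so requires more than $m$ bits. For every network we replace this factor by $2^{O(\sqrt{m\log m})}$, so that $O(\sqrt{m\log m})$ bits suffice. When only a bounded number of the variables are binary, we replace it by a polynomial in $m$. In that case $O(\log m)$ bits suffice, which is optimal up to a constant factor. For uniform Dirichlet sampling we also reduce the dependence on the number of states from linear to logarithmic.

## 1 INTRODUCTION

Fix a directed acyclic graph on $m$ discrete variables and fill its tables with random $b$-bit numbers. How large must $b$ be before the resulting distribution is likely to have only the independencies that the graph implies? With real parameters, extra independencies have probability zero (Meek, 1995; Spirtes, Glymour & Scheines, 2000). For finite precision, Meek and Chickering (2003) bound their probability by

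$$\frac{u\,r\,m^3\,2^{m-1}}{2^b}, \tag{1}$$

where each variable has at most $r$ states and no parameter value has probability above $u/2^b$. They ask for tighter bounds. Later work studies the volume of nearly unfaithful parameters (Uhler, Raskutti, Bühlmann & Yu, 2013) and the typicality of perfectness in wider model classes (Boeken, Forré & Mooij, 2024). That work concerns real parameters, and to our knowledge (1) is still the best finite-precision bound.

The factor $2^m$ in (1) counts conditioning sets. We show that most of it can be removed. For fixed $u$ and $r$, every network is perfect with high probability once $b$ is of order $\sqrt{m\log m}$. If at most a constant number of variables are binary, order $\log m$ is sufficient, and it is necessary in the worst case. Neither result restricts the graph, and both allow parameters equal to 0 or 1.

Perfectness is the usual hypothesis in consistency proofs for structure learning, and simulation studies rely on it when they score an algorithm against the generating graph. Our bounds show that the precision needed to justify such studies grows much more slowly than the network.

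## 2 BAYESIAN NETWORKS AND PERFECT DISTRIBUTIONS

Let $\mathcal G$ be a directed acyclic graph (DAG) with $m$ nodes. Node $v$ has states $1,\dots,r_v$, where $2\le r_v\le r$. We write $m_2$ for the number of nodes with $r_v=2$. Every node counts as its own ancestor.

A *table* for $v$ has a row $\theta_v(\cdot\mid j)$, summing to one, for each configuration $j$ of the parents of $v$. The tables define the distribution $P(x)=\prod_v\theta_v(x_v\mid x_{\mathrm{pa}(v)})$. We use the parameterization of Meek and Chickering,

$$\theta_v(s\mid j)=\beta_{vjs}\prod_{l<s}(1-\beta_{vjl}),\qquad \beta_{vjr_v}=1 .$$

Let $E$ index the parameters $\beta_{vjs}$ with $s<r_v$. Every choice of nonnegative tables comes from some $\beta\in[0,1]^E$, and each table entry has degree less than $r$ in $\beta$.

### 2.1 PERFECTNESS

The distribution $P$ is *perfect* if its conditional independencies are exactly the d-separations of $\mathcal G$ (Pearl, 1988). Only pairs of nodes need to be examined.

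**Proposition 1 (Meek & Chickering, 2003, Proposition 7)** *$P$ fails to be perfect if and only if some two nodes $X,Y$ are d-connected given a set $C$ but independent given $C$.*

Suppose that some nodes of a DAG are designated as *anchors*. Two nodes are *linked* if they lie in the same connected component of the subgraph induced by the ancestors of the anchors. Let $\mathcal G_C$ be $\mathcal G$ with the edges out of $C$ deleted.

**Proposition 2 (Lauritzen, Dawid, Larsen & Leimer, 1990)** *$X$ and $Y$ are d-connected given $C$ if and only if they are linked in $\mathcal G_C$ with anchors $C\cup\{X,Y\}$.*

This is the moral-graph criterion, with each moral edge between two parents replaced by the two edges to their common child.

## 3 SAMPLING DISTRIBUTIONS

A *$b$-bit $u$-bounded independent sampling scheme* draws the parameters independently from $\{l/(2^b-1):0\le l<2^b\}$ and gives no value a probability above $u/2^b$.

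The *derived uniform Dirichlet scheme* gives the value $x$ of $\beta_{vjs}$ a probability proportional to $(1-x)^{r_v-s-1}$. It discretizes the uniform distribution on each row. Meek and Chickering show that it is $2^{r-1}$-bounded, which can be sharpened as follows.

**Proposition 3** *The derived uniform Dirichlet scheme is $(r-1)$-bounded.*

**Proof:** Put $N=2^b-1$ and $n=r_v-s-1\le r-2$. The largest probability is $1/\sum_{l=0}^N(l/N)^n$. For $n=0$ the sum is $2^b$. For $n\ge1$ the trapezoid rule overestimates the integral of the convex function $x^n$, so the sum is at least $N/(n+1)+1/2\ge 2^b/(n+1)$. □

## 4 SAMPLING PERFECT DISTRIBUTIONS

We state the results here and prove them in Section 6. The first has the same hypotheses as (1).

**Theorem 1** *Under a $b$-bit $u$-bounded independent sampling scheme, the probability that the distribution is not perfect is at most*

$$\frac{u\,r\,(9m)^8\,2^{\sqrt{m\log_2(9m)}}}{2^b}.$$

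When there are few binary variables, the numerator can be made polynomial in $m$.

**Theorem 2** *Under the same assumptions, the probability that the distribution is not perfect is at most*

$$\frac{u\,r\,(4m)^{15m_2+37}}{2^b}.$$

With Proposition 3, these bounds give a sufficient number of bits for Dirichlet sampling.

**Theorem 3** *Let $0<\delta<1$. The derived uniform Dirichlet scheme yields a perfect distribution with probability at least $1-\delta$ whenever*

$$b\ \ge\ \log_2\frac{r(r-1)}{\delta}+\min\Big\{\sqrt{m\log_2(9m)}+8\log_2(9m),\ \ (15m_2+37)\log_2(4m)\Big\}.$$

For $\delta=1/2$, the corresponding condition of Meek and Chickering is $b>m+3\log_2m+\log_2r+r-1$. With 1000 binary variables it asks for 1032 bits, whereas Theorem 3 asks for 222.

Finally, logarithmically many bits are necessary.

**Theorem 4** *Let $\mathcal G$ consist of $\lfloor m/2\rfloor$ disjoint edges. If the parameters are uniform on the $b$-bit values, the probability of a perfect distribution is at most $(1-2^{-b})^{\lfloor m/2\rfloor}$, whatever the numbers of states. With three states per node and the derived uniform Dirichlet scheme, it is at most $(1-4^{-b})^{\lfloor m/2\rfloor}$.*

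## 5 DISCUSSION

For bounded $u$, $r$ and $m_2$, Theorems 2 and 4 show that the worst-case number of bits is $\Theta(\log m)$. For networks with many binary variables we do not determine the order. It lies between $\log m$ and $\sqrt{m\log m}$. The proof of Theorem 2 uses the fact that a variable with three states can transmit a dependence while leaving one state unused, and a binary variable cannot do this.

We have not optimized the exponents. Theorem 1 becomes smaller than (1) at about $m=90$. Like (1), our bounds concern exact independence and give no information about the strength of the dependencies.

## 6 APPENDIX: PROOFS

We first outline the argument. The parameters at which a given independence holds form an algebraic variety. Meek and Chickering use one equation of this variety, but there is an equation for every configuration of the conditioning set. The chance of hitting a component decreases exponentially with its codimension, so components of large codimension can be handled by a union bound.

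The work lies in showing that a component of small codimension forces a coincidence that can be described by naming few nodes. Section 6.3 does this by replacing tables with those of a parity network. Section 6.4 does it by averaging over the states of almost all conditioning variables.

Throughout, $p=u/2^b$ and $\beta^*$ is the sampled point. Varieties are complex and affine, and *component* means irreducible component. Tables may have complex entries. The tables that come from some $\beta\in\mathbb C^E$ are Zariski dense among all tables.

### 6.1 POLYNOMIALS

We use Bézout's inequality (Heintz, 1983) in the following form. If $V$ is irreducible and $f$ is a polynomial of degree at most $d$ that does not vanish on $V$, then the components of $V\cap\{f=0\}$ have dimension $\dim V-1$ and total degree at most $d\deg V$. The first lemma adapts to product measures a known form of the Schwartz–Zippel lemma for varieties (see Cohen & Moshkovitz, 2021, Lemma 4.2).

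**Lemma 1** *Let $\mathcal V\subseteq\mathbb C^E$ be defined by polynomials of degree at most $d$. The probability that $\beta^*$ lies on a component of $\mathcal V$ of codimension at least $\rho$ is at most $(dp)^\rho$.*

**Proof:** We first show, by induction on $|E|$, that an irreducible $V$ has probability at most $\deg(V)\,p^{\operatorname{codim}V}$. If the first coordinate is constant on $V$, it takes the required value with probability at most $p$, and the codimension within that slice is smaller by one. Otherwise every slice of $V$ consists of components of the same codimension as $V$, with total degree at most $\deg V$. In both cases the induction hypothesis applies.

Now start with the list containing only $\mathbb C^E$. While some member $V$ is not contained in $\mathcal V$, choose a defining polynomial $f$ that does not vanish on $V$, and replace $V$ by the components of $V\cap\{f=0\}$. The sum of $\deg(V)\,d^{-\operatorname{codim}V}$ over the list never exceeds 1, and the final list includes all components of $\mathcal V$. This proves the bound when $dp\le1$. Otherwise it is trivial. □

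Rado's theorem (Rado, 1942) says that a finite family of sets in a matroid has an independent system of distinct representatives if and only if the union of any $t$ of the sets has rank at least $t$. The next proof resembles the use of Hall's theorem for minimal unsatisfiable formulas (Aharoni & Linial, 1986).

**Lemma 2** *Let $V\subseteq\mathbb C^E$ be irreducible, and let $(E_v)_{v\in B}$ be sets of coordinates with $|B|>\operatorname{codim}V$. There are a nonempty $B'\subseteq B$ and a set $K$, formed by choosing at most one coordinate from each $E_v$ with $v\in B'$, with the following property. If a polynomial vanishes on $V$ and does not involve $K$, then it still vanishes when the coordinates in $E'=\bigcup_{v\in B'}E_v$ of a point of $V$ are changed arbitrarily.*

**Proof:** For $T\subseteq E$, let $\operatorname{rk}(T)$ be the transcendence degree of the coordinates in $T$ as functions on $V$. This is the rank function of a matroid. The dual matroid has rank function

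$$\operatorname{rk}^*(T)=|T|-\operatorname{rk}(E)+\operatorname{rk}(E\setminus T)\le\operatorname{codim}V .$$

Hence $B$ violates Rado's condition in the dual. Let $B'$ be a minimal violating subfamily. After omitting one member, Rado's theorem gives an independent set $K$ of representatives with $|K|=|B'|-1\ge\operatorname{rk}^*(E')$.

Thus $\operatorname{rk}^*(K)=\operatorname{rk}^*(E')$, that is, $\operatorname{rk}(E\setminus K)-\operatorname{rk}(E\setminus E')=|E'\setminus K|$. So the coordinates in $E'\setminus K$ are algebraically independent over those outside $E'$. When the polynomial is expanded in them, every coefficient vanishes on $V$. □

**Lemma 3** *Let $\Psi(f,g,t_1,\dots,t_n)$ be a nonzero multilinear form over an infinite field. Suppose that for all $t=(t_1,\dots,t_n)$ it has rank at most one as a bilinear form in $f,g$. Then $\Psi$ is a product of two multilinear forms in complementary sets of arguments, one containing $f$ and the other $g$.*

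**Proof:** By multilinearity, each argument occurs in exactly one irreducible factor of $\Psi$. We have the identity $\Psi(f,g,t)\Psi(f',g',t)=\Psi(f,g',t)\Psi(f',g,t)$. An irreducible factor involving both $f$ and $g$ would divide neither polynomial on the right. □

### 6.2 A PARITY WITNESS

Parity networks along an active path are a standard way to prove that d-separation is complete (see Geiger, Verma & Pearl, 1990). We need a version with the additional property (ii).

**Lemma 4** *Let $X,Y$ be d-connected given $C$. There is a subgraph $W$ of $\mathcal G_C$, with roots $h_1,\dots,h_n\notin C$ called* tops, *such that:*

*(i) In $W$, a top has at most two children and any other node has at most one.*

*(ii) In $\mathcal G_C$, each node of $C\cup\{X,Y\}$ has at most two tops among its ancestors.*

*(iii) Give the tops independent fair bits, and give every other node $v$ of $\mathcal G$ the sum modulo 2 of the bits of its parents in $W$ (zero if it has none). Writing $e_v$ for the bit of $v$, the matrix $\big(\Pr(e_X=a,\ e_Y=a',\ e_C=0)\big)_{a,a'}$ is $2^{-n}$ times the identity.*

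**Proof:** Work in $\mathcal G_C$ with anchors $C\cup\{X,Y\}$. Call two anchors adjacent if they have a common ancestor. Each edge between ancestors of anchors lies within the ancestor set of one anchor. So by Proposition 2 there is a chain of adjacent anchors $X=a_0,a_1,\dots,a_n=Y$. Take a shortest one.

Let $h_i$ be a common ancestor of $a_{i-1}$ and $a_i$ that has no other common ancestor as a descendant. It is not in $C$, because nodes of $C$ have no children. Take directed paths from $h_i$ to $a_{i-1}$ and to $a_i$. They meet only at $h_i$.

Since the chain is shortest, $h_i$ is an ancestor of no other $a_j$. Hence paths from different tops can meet only if they end at the same $a_i$, and no such path contains another top. Make the two paths into $a_i$ coincide after their first meeting, and let $W$ be the union of all the paths. This gives (i).

If $h_i$ and $h_j$, with $i<j$, are ancestors of one anchor, then $a_{i-1}$ and $a_j$ are at distance at most two. So $j=i+1$, which gives (ii).

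Finally, $e_X=e_{h_1}$, $e_Y=e_{h_n}$, and $e_{a_i}=e_{h_i}+e_{h_{i+1}}$ for $0<i<n$. All other nodes of $C$ have bit 0. This gives (iii). □

A *labeling* $\ell$ assigns two distinct states $\ell_v(0),\ell_v(1)$ to every node. Under $\ell$, the bit $e_v$ of a state $x_v$ is 0 if $x_v=\ell_v(0)$, and is 1 otherwise. The *witness table* of $v$ generates a bit $e$ from the bits of the parents as in (iii), and outputs $\ell_v(e)$.

### 6.3 FEW BINARY VARIABLES

Fix one witness for each d-connected triple $(X,Y,C)$. Let $S$ be a set of ancestors of $C\cup\{X,Y\}$, and let $\ell$ be a labeling. Consider the network that uses $\theta_v$ for $v\in S$ and witness tables elsewhere, and put

$$\Delta_{S,\ell}(\beta)=\det\big(\Pr(e_X=a,\ e_Y=a',\ e_C=0)\big)_{a,a'\in\{0,1\}} .$$

This polynomial has degree at most $2mr$, and it is nonzero by Lemma 4(iii). Let $\mathcal V_S$ be the common zero set of the $\Delta_{S,\ell}$ over all labelings. Then $\mathcal V_\emptyset$ is empty. If $X$ and $Y$ are independent given $C$ at $\beta^*$, then $\beta^*\in\mathcal V_S$ for the set $S$ of all ancestors.

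We define the boundary of $S$ by two sets.

- The *inputs* $I$ are the nodes that have a child in $S$ and lie either outside $S$ or in $C$.
- The *outputs* $J$ are the nodes of $S$ that either lie in $C$ or have no child in $S$.

**Lemma 5** *Let $S$ be minimal with $\beta^*\in\mathcal V_S$, and let $V$ be a component of $\mathcal V_S$ through $\beta^*$, of codimension $\rho$. Then $|I\cup J|\le2\rho+m_2$.*

**Proof:** At every node with at least three states, replace the coordinate $\beta_{vj2}$ by $\theta_v(2\mid j)=(1-\beta_{vj1})\beta_{vj2}$. All table entries remain polynomials in the new coordinates. Let $\bar V$ be the closure of the image of $V$. The old coordinates are rational functions of the new ones, except in rows where $\beta_{vj1}=1$ throughout $V$. There are at most $\rho$ such rows, so $\operatorname{codim}\bar V\le2\rho$.

Let $B$ be the set of non-binary nodes in $I\cup J$, and suppose that $|B|>2\rho$. For $v\in B$, let $R_v$ contain $v$ if $v\in J$, together with the children of $v$ in $S$ if $v\in I$. This set is nonempty. Let $E_v$ be the set of coordinates of the nodes in $R_v$.

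Any one coordinate in $E_v$ can be made absent from $\Delta_{S,\ell}$ by the choice of $\ell_v$ alone. If the coordinate belongs to a row of a child in which $x_v=s$, choose both labels of $v$ different from $s$. That row is then never used. If the coordinate belongs to an output $v$ itself, note that the table of $v$ enters only through $\theta_v(\ell_v(0)\mid\cdot)$. The choices $\ell_v(0)=1$ and $\ell_v(0)=2$ use disjoint sets of coordinates, so one of them works.

Apply Lemma 2 to $\bar V$, and fix labels on $B'$ that make $K$ absent. Put $R=\bigcup_{v\in B'}R_v$. For every $\ell$ with these labels, $\Delta_{S,\ell}$ still vanishes when the tables of $R$ at $\beta^*$ are replaced by witness tables. That is, $\Delta_{S\setminus R,\ell}(\beta^*)=0$.

A node of $B'$ neither belongs to $S\setminus R$ nor has a child there, so $\Delta_{S\setminus R,\ell}$ does not depend on its labels. Hence $\beta^*\in\mathcal V_{S\setminus R}$, contradicting minimality. □

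**Lemma 6** *As $X,Y,C$ and $S$ vary subject to $|I\cup J|\le k$, at most $(4m)^{15k+6}$ different varieties $\mathcal V_S$ occur.*

**Proof:** The pair $(I,J)$ determines $S$, which is obtained from $J$ by repeatedly adding parents that are not in $I$. There are at most $(3m+1)^k$ such pairs.

Every node of $S$ has a directed path to $J$ in $\mathcal G_C$, and from there to an anchor. By Lemma 4(ii), $S$ contains at most $2|J|$ tops. Call a node of $S$ an *exit* if it has a $W$-child outside $S$. Following $W$ backwards from an exit, we reach either a top in $S$ or an input outside $S$. By Lemma 4(i), each of these accounts for at most two exits. So there are at most $4|J|+2|I\setminus S|\le4k$ exits. Call $X$, $Y$, the exits and the nodes of $I\cup J$ *terminals*. There are at most $5k+2$ of them.

Up to a common positive constant, the entries of the matrix defining $\Delta_{S,\ell}$ are sums of $\prod_{v\in S}\theta_v$. The sums run over the states of $S$ and the bits of the other nodes, with $e_X,e_Y$ fixed, subject to homogeneous linear equations modulo 2. There is one equation defining the bit of each non-top outside $S$, and one equation $e_v=0$ for each $v\in C$. So there are at most $2m$ equations. By Lemma 4(i), each bit occurs in at most two of them.

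The bit of a non-terminal outside $S$ does not affect the product, so we can sum it out. If it occurs in no equation, this gives a factor 2. If it occurs in one, we delete that equation. If it occurs in two, we replace them by their sum. Each remaining bit still occurs in at most two equations. At the end only bits of terminals occur, so there are at most $(2m+1)^{2(5k+2)}$ possible systems.

The variety $\mathcal V_S$ is determined by $I$, $J$, $X$, $Y$, the exits and the final system. The number of choices is at most

$$(3m+1)^k\,m^2\,(m+1)^{4k}\,(2m+1)^{10k+4}\le(4m)^{15k+6}.\qquad\square$$

### 6.4 ARBITRARY NETWORKS

A *setting* consists of disjoint node sets $D,F$ and a state $s_v\in\{1,2\}$ for each of their nodes. Its *size* is $|D\cup F|$. The nodes of $D$ are fixed by intervention and those of $F$ are observed:

$$P(F\mid\operatorname{do}D)=\sum_{x:\ x_v=s_v\text{ on }D\cup F}\ \prod_{v\notin D}\theta_v(x_v\mid x_{\mathrm{pa}(v)}).$$

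Fix an integer $k\ge0$. We define three kinds of conditions on $\beta$, called *tests*.

**(T1)** $P(F\mid\operatorname{do}D)=0$, for a setting of size at most $k+2$.

**(T2)** $P(F\mid\operatorname{do}(D,w=1))=P(F\mid\operatorname{do}(D,w=2))$, for a setting of size at most $k+3$ and a node $w$ outside it.

**(T3)** This test duplicates part of the network, in the manner of the twin networks of Balke and Pearl (1994). It is specified by:

- a setting of size at most $k+2$, and a partition $F=F_0\cup F_1\cup F_2$;
- distinct nodes $\alpha,\omega$ outside the setting, and a subset $\Lambda'\subseteq\{\alpha,\omega\}$;
- for each of $\alpha,\omega$, a decision to *keep* it or to *rewire* it. A rewired node has its parents replaced by no parent, or by a single proper ancestor $j\notin D\cup F$.

After rewiring, deleting $D$, and deleting the edges out of $F$, let $N$ be the set of ancestors of $F_0\cup\{\alpha,\omega\}$. Form a network with one copy of $N$ and two copies of all other nodes outside $D$. Nodes that are not rewired use their tables $\theta_v$. A parent $v\in D\cup F$ is always read as $s_v$. A node in copy $i$ reads a parent in $\Lambda'$ as state 1, and reads its remaining parents from $N$ or from copy $i$.

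Let $M(f,g)$ be the probability that $F_0$, the first copy of $F_1$ and the second copy of $F_2$ take their prescribed states. If $\alpha$ is kept, $f$ is one of the events $x_\alpha=1$ and $x_\alpha\ne1$, which is required as well. If $\alpha$ is rewired, $f$ is the table used at $\alpha$, and may depend on its parent $j$ only through whether $x_j=1$. The index $g$ is defined in the same way for $\omega$. The test is the condition $\operatorname{rank}M\le1$.

Each test is a system of equations of degree at most $4mr$. Call a point *regular* if the only tests it satisfies are those satisfied by all of $\mathbb C^E$.

A *route* is a walk all of whose colliders are anchors. Two nodes are linked if and only if both are ancestors of anchors and a route joins them. Indeed, a linking path becomes a route if we walk from each collider down to an anchor and back. Conversely, each node of a route is an ancestor of a collider or of an end.

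**Lemma 7** *Let $\beta^*\in[0,1]^E$ be regular, and let $X,Y$ be d-connected given $C$. Let $\mathcal V$ be the variety on which all the matrices $(P(x,y,c))_{x,y}$ have rank at most one. Then every component of $\mathcal V$ through $\beta^*$ has codimension greater than $k$.*

**Proof:** Suppose not. We show that $\beta^*$ satisfies a test that does not hold identically.

**Step 1: An extremal choice.** A *query* consists of a setting $(D,F)$, three more node sets $C,Z,\Phi$, and two distinct nodes outside $D\cup C$ called *ports*. The five sets are disjoint. Nodes outside $D\cup F\cup C\cup Z$ are *hidden*.

Fix $x_v=s_v$ on $D\cup F$, $x_C=c$, and $x_z=1$ on $Z$. The *value* of the query is the sum, over the states of the hidden nodes, of the product of

- $\theta_v(x_v\mid x_{\mathrm{pa}(v)})$ for each $v\notin D\cup Z$;
- $\lambda_z+\mu_z\theta_z(1\mid x_{\mathrm{pa}(z)})$ for each $z\in Z$;
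- a function $\varphi_v(x_v)$, called a *field*, for each $v\in\Phi$.

The *arguments* of the query are $c$, the pairs $(\lambda_z,\mu_z)$, the fields, and arbitrary tables that replace $\theta_v$ at the children of $Z$ and at ports outside $Z\cup\Phi$. (This separates a node of $Z$ from its children, as in the node splitting of Richardson and Robins, 2013.) A port selects one argument: its field if it is in $\Phi$, its pair if it is in $Z$, and its table otherwise.

The query *holds* at $\beta$ if, for every choice of the other arguments, the value has rank at most one as a matrix indexed by the two selected arguments. Let $\mathcal V(q)$ be the variety on which the query $q$ holds.

The *graph* of a query is $\mathcal G$ with $D$ and the edges out of $F\cup C\cup Z$ deleted. Its anchors are $F\cup C\cup Z\cup\Phi$. We require the ports of every query to be linked in its graph.

Consider pairs $(V,q)$ with $V$ irreducible and

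$$\beta^*\in V\subseteq\mathcal V(q),\qquad |D\cup F|+\operatorname{codim}V\le k .$$

Our assumption provides one, with $D=F=Z=\emptyset$ and with $\Phi=\{X,Y\}$ as the ports. Choose a pair that maximizes $\dim V$, then $|Z|$, then $|\Phi|$. It has the following property.

> **(M)** If a query $q'$ holds on $V$ and its setting has at most one more node than that of $q$, then $V$ is a component of $\mathcal V(q')$.

Otherwise a larger component would give a pair of greater dimension. In particular, $V$ is invariant under every connected algebraic group that preserves such a variety $\mathcal V(q')$.

Call a node *generic* if $V$ is invariant under arbitrary changes of its parameters. The nodes of $D$, the children of $Z$ and the ports outside $Z\cup\Phi$ are generic, because their parameters do not occur in $q$.

**Step 2: Enlarging $Z$.** We show that the following situation is impossible: a query $q'$, equal to $q$ except perhaps for its ports, holds on $V$, and its ports remain linked after deleting the edges out of some non-port $v\in C\cup\Phi$.

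For $s=1,2$, moving $v$ to $F$ with state $s$ gives a query $q_s$ that holds on $V$. It does not involve the rows of the children of $v$ with $x_v\ne s$. By (M), applied for both values of $s$, these children are generic.

The variety $\mathcal V(q_1)$ is preserved when all $\beta_{vj1}$ are multiplied by a common nonzero scalar. The variety $\mathcal V(q_2)$ is preserved when the same is done to all $1-\beta_{vj1}$. By (M), $V$ is invariant under both operations, and hence under $\beta_{vj1}\mapsto\lambda+\mu\beta_{vj1}$ for all $\lambda$ and all $\mu\ne0$.

Since $q_1$ holds on $V$, these invariances and density show that the query with $v$ moved to $Z$ holds on $V$. This contradicts the maximality of $|Z|$. In particular, $C=\emptyset$ in $q$.

**Step 3: Two colors.** Regard the value of $q$ as a multilinear form $\Psi$ over the function field of $V$. Its arguments, called *sites*, are:

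- the field of each $v\in\Phi$;
- the pair of each non-generic $z\in Z$;
- the factor of each generic hidden node, ranging over the linear span of its tables;
- the factor of each generic node of $F\cup Z$, ranging over all functions of its hidden parents.

We need the following nonvanishing property.

> **(N)** $\Psi$ remains nonzero if the factors of $Z$ are set to 1 and at most two hidden nodes are forced into states in $\{1,2\}$, each by a constant table or by multiplication with an indicator.

To prove it, add the forced nodes to $D$ or $F$ respectively, obtaining $D^+,F^+$. No test (T1) holds identically, so $P(F^+\mid\operatorname{do}D^+)>0$ at $\beta^*$. All table entries at $\beta^*$ lie in $[0,1]$. Hence, for some states of $Z$, the corresponding sum with the factors of $Z$ omitted is positive. Because the children of $Z$ are generic, this sum is a value at $\beta^*$ of the restricted form. This proves (N).

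The form $\Psi$ has rank at most one in the two sites selected by the ports. This follows from the definition of generic nodes and density, except when a port is a generic $z\in Z$. In that case $q$ gives the rank bound on each plane spanned by the constant function 1 and one other function. By (N) the row of the constant function is nonzero, as a polynomial in the remaining sites. Every row is parallel to it, so the bound extends to the whole site. If necessary, we repeat this argument for the other port.

By Lemma 3, $\Psi=\Psi_{\rm red}\Psi_{\rm blue}$ for a coloring of the sites in which the two selected sites have different colors. Let $\mathcal A$ be the linear span of the products of the red factors, viewed as functions of the hidden states. Define $\mathcal B$ likewise for blue. Then $\Psi$ defines a bilinear form of rank one on $\mathcal A\times\mathcal B$.

Suppose that $v$ is hidden and $\mathcal A$ is closed under multiplication by functions of $x_v$. Then no site at $v$ is blue. Otherwise, multiply by the indicators of $x_v=1$ and $x_v=2$ on the red side, and force $x_v=1$ or $x_v=2$ with the blue site. This gives a diagonal $2\times2$ matrix, which has rank two by (N). The same holds with the colors exchanged.

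In particular, a field and a table at one node have the same color, so we may speak of the color of a node that carries a site. Any two linked nodes of different colors can replace the ports, and the resulting query holds on $V$.

Let $t$ be a generic anchor, say red. Its sites span all functions of its hidden parents, and of $x_t$ too if $t$ is hidden. So $\mathcal A$ is closed under multiplication by functions of any hidden parent $v$. Thus $v$ is not blue, and the query with $v$ added to $\Phi$ holds on $V$. The maximality of $|\Phi|$ gives the following. From now on, graph terms refer to the graph of $q$ unless another graph is named.

> **(A)** Every parent of a generic anchor lies in $\Phi$ and has the color of that anchor.

**Step 4: Critical nodes.** An *entry* is a generic hidden node outside $\Phi$ that has a non-generic child. Let $\Lambda$ consist of $\Phi$ and the non-generic nodes of $Z$. Entries and nodes of $\Lambda$ are *critical*. To *remove* a critical node means to delete its outgoing edges if it is in $\Phi$, and to delete the node otherwise.

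> **(B)** After a critical node $\gamma$ is removed, no two other nodes of different colors are linked.

Otherwise, use two such nodes as ports. If $\gamma\in\Phi$, this contradicts Step 2. If $\gamma\in Z$, the pair $(1,0)$ shows that the query with $\gamma$ moved to $D$ holds on $V$, so $\gamma$ is generic by (M). If $\gamma$ is an entry, constant tables show that it can be moved to $D$ with either state, so all its children are generic by (M). Both conclusions are false, which proves (B).

By (B), every critical node is linked to the ports.

> **(C)** Of two distinct critical nodes of the same color, one is an entry and an ancestor of the other, and the other is not in $\Phi$.

Let the nodes be $\gamma,\gamma'$, and let $w$ be the port of the other color. Take a route from $w$ to one of them, choosing a directed path if $w$ is an ancestor of either. Stop at the first visit to either node, say $\gamma$. This route survives the removal of $\gamma'$.

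If $\gamma$ were still an ancestor of an anchor after this removal, then $w$ would be too, either along the route or because $w$ is not an ancestor of $\gamma'$. That would contradict (B). Hence $\gamma$ is not an anchor, $\gamma$ is an ancestor of $\gamma'$, and $\gamma'\notin\Phi$. This proves (C).

So $\Lambda$ has at most one node of each color. By (A), a generic node of $\Phi$ has no parent, and a generic node of $F\cup Z$ has at most one. Put $O=Z\setminus\Lambda$. Again by (A), in the original graph $\mathcal G$,

$$\text{all parents of nodes of }O\text{ lie in }O\cup D\cup F\cup\Lambda. \tag{2}$$

**Step 5: Adjacent generic nodes.**

> **(D)** If $v\to w$ is an edge between generic nodes and $w$ is an ancestor of an anchor, then $v$ and $w$ have the same color.

If $w$ is an anchor, this is (A). Otherwise suppose that the colors differ. Let $\Psi_{st}$ be $\Psi$ with constant tables $s$ at $v$ and $t$ at $w$. Use the constant tables 1 and 2 at $v$. At $w$, use the constant table 1 and a table that copies $v$ on $\{1,2\}$. The resulting minor is $\Psi_{11}(\Psi_{22}-\Psi_{21})$. It vanishes, so $\Psi_{22}=\Psi_{21}$ by (N).

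Let $F^+=F\cup(\Lambda\setminus\{v\})$, with state 1 on the new nodes. The nodes of $O$ and their children in $\mathcal G$ are generic. For each assignment of states to $O$, we may therefore substitute the corresponding true factors at these sites. Summing over all assignments gives

$$P(F^+\mid\operatorname{do}(D,v=2,w=1))=P(F^+\mid\operatorname{do}(D,v=2,w=2))\quad\text{on }V.$$

This is a test (T2). It does not hold identically. Indeed, by (A) the first anchor on a directed path from $w$ is not generic, so it lies in $F^+$. Tables that copy along this path, and that fix the other nodes of $F^+$ at their prescribed states, violate the equation. This contradicts regularity and proves (D).

Now start from a generic non-anchor and follow a directed path to an anchor. By (A), the path reaches a non-generic node no later than its first anchor. By (D), the node just before the first non-generic one has the color of the starting node. Thus:

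> **(E)** A generic non-anchor that is an ancestor of an anchor is an ancestor of an entry of its own color.

Applying (A) or (E) to any port that is not critical shows that both colors have critical nodes. By (C), there is a red critical node $\alpha$ that is an ancestor of all red critical nodes. Define the blue node $\omega$ likewise. Then $\Phi\subseteq\{\alpha,\omega\}$.

**Step 6: Rewiring.** Give the generic nodes of $F\cup Z$ the factor 1 and delete them from the graph, moving those in $F$ to $D$. Each has at most one parent, which is an anchor, so links between other nodes are unaffected. Give the nodes of $\Lambda\setminus\{\alpha,\omega\}$ the pair $(0,1)$ and move them to $F$ with state 1.

Call the resulting graph $H$. The setting now has size at most $k+2$. The anchors are $F\cup\Lambda'$, where $\Lambda'=\Lambda\cap\{\alpha,\omega\}$.

Choose a route in $H$ between $\alpha$ and $\omega$ that meets them only at its ends. If one is an ancestor of the other, choose a directed path.

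Suppose that $\alpha$ is generic and the edge of the route at $\alpha$ points into $\alpha$. Let $\alpha\leftarrow v_1\leftarrow\dots\leftarrow v_l$, with $l\ge0$, be the longest initial stretch of this form that consists of generic nodes. By (D), these nodes are red.

Every directed path from a $v_i$ to an anchor passes through $\alpha$. Otherwise the rest of the route would link $v_i$ to $\omega$ after the removal of $\alpha$, contradicting (B). Here $\omega$ would remain an ancestor of an anchor, because either it is not an ancestor of $\alpha$, or the route is a directed path from $\omega$ through $v_i$.

If $l\ge1$, the route cannot continue from $v_l$ by an outgoing edge. If it did, it would descend to a collider or to $\omega$, and $\omega$ would not be an ancestor of $\alpha$. Either case gives a directed path from $v_l$ to an anchor that avoids $\alpha$. So, for any $l\ge0$, the stretch is followed by a non-generic parent $j$ of its last node. Rewire $\alpha$ to have the single parent $j$.

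If instead $\alpha$ is generic and the route leaves it by an outgoing edge, rewire it to have no parent. If $\alpha$ is not generic, keep it. Treat $\omega$ in the same way, and call the resulting graph $H'$. The shortened route shows that $\alpha$ and $\omega$ are linked in $H'$.

Every directed path of $H'$ expands to a directed path of $H$. No $v_i$ is an ancestor of an anchor in $H'$, since a path from $v_i$ would have to enter $\alpha$ through $j$, a proper ancestor of $v_i$. We can therefore use the tables of $v_l,\dots,v_1$ to relay to $\alpha$ whether $x_j=1$, with no other effect. So each index $f$ in (T3) is realized by red sites: a field or a pair if $\alpha$ is kept, and tables if it is rewired. In the latter case we set its field, if it has one, to 1. Likewise each index $g$ is realized by blue sites.

**Step 7: The twin test.** In $H'$, no generic node other than $\alpha,\omega$ is an ancestor of either of them. Otherwise take a directed path from such a node to the first of the two that it meets, say $\alpha$. Either $\alpha$ or its only parent is non-generic, so the path contains an entry $\gamma\notin\{\alpha,\omega\}$. By the choice of $\alpha$, this entry is blue, and so $\omega$ is a proper ancestor of $\gamma$ in $H$. Then $\gamma$ and $\alpha$ remain linked after the removal of $\omega$, contradicting (B).

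Let $F_1$ consist of the nodes of $F$ that have, in $H'$, a red generic ancestor other than $\alpha$. Define $F_2$ likewise for blue and $\omega$, and let $F_0$ be the rest of $F$. Let $N$ be the set of ancestors of $F_0\cup\{\alpha,\omega\}$ in $H'$. It contains no generic nodes except possibly $\alpha$ and $\omega$. Let $K_i$ be the set of ancestors of $F_i$ outside $N$.

Directed paths that start outside $N$ avoid $\alpha$ and $\omega$. A node of $K_1\cap K_2$ would therefore link a red and a blue node after the removal of $\alpha$. So $K_1$ and $K_2$ are disjoint. In particular, $F_1$ and $F_2$ are disjoint, the generic nodes of $K_1$ are red, and those of $K_2$ are blue.

If $\alpha\in\Phi$, it has no child in $K_1\cup K_2$. Indeed, there are then no red entries by (C), so $K_1$ is empty by (E). A child in $K_2$ would link $\alpha$ to a blue node after the removal of $\omega$. The same holds for $\omega$. Nodes of $Z$ are already read as state 1 in $\Psi$. So reading the parents in $\Lambda'$ as state 1 changes nothing in $K_1\cup K_2$.

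Form the test (T3) from these data. Its shared part is our set $N$, because the nodes of $N$ that are not rewired are non-generic, and so have no parents in $Z$. By (2), the two copies of $O$ read only constants from outside $O$. They are therefore independent, with a common law $Q$.

Given their states $o^1$ and $o^2$, the remaining nodes that affect $M$ are $N$, the first copy of $K_1$ and the second copy of $K_2$. The states $o^i$ only select rows in the tables of children of $O$ in $K_i$. These children are generic, and they are red for $i=1$ and blue for $i=2$. Give any unused sites fixed tables. Then, over the function field of $V$,

$$M(f,g)=\Big(\sum_{o^1}Q(o^1)\,\Psi_{\rm red}(f,o^1)\Big)\Big(\sum_{o^2}Q(o^2)\,\Psi_{\rm blue}(g,o^2)\Big).$$

So the test holds on $V$, and in particular at $\beta^*$.

It remains to show that the test does not hold identically. In $H'$, give each rewired node a new binary root as an extra parent. Let $X'$ be the new parent of $\alpha$ if there is one, and $\alpha$ otherwise. Define $Y'$ from $\omega$ in the same way. The route of Step 6 and Proposition 2 show that $X'$ and $Y'$ are d-connected given $F$.

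Apply Lemma 4 to this DAG, with labels in $\{1,2\}$ and with $\ell_v(0)=s_v$ on $F$. Extend the witness tables to $\mathcal G$ by letting them ignore all other parents. The two states of $X'$ give two indices $f$, and those of $Y'$ give two indices $g$. By Lemma 4(iii), the corresponding minor of $M$ is nonzero. This contradicts the regularity of $\beta^*$. □

### 6.5 MAIN RESULTS

**Theorem 1** *The probability that the distribution is not perfect is at most $rp\,(9m)^8\,2^{\sqrt{m\log_2(9m)}}$.*

**Proof:** Fix $k\ge0$. There are at most $(4m+1)^{k+2}$ tests (T1) and at most $m(4m+1)^{k+3}$ tests (T2). A test (T3) has at most $(8m+1)^{k+2}$ choices for its setting and partition. It has at most $2m(m+1)$ choices for each of $\alpha,\omega$, including the rewiring and membership in $\Lambda'$. Altogether there are at most $22m^4(9m)^{k+2}$ tests.

By Lemma 1, a test that does not hold identically holds at $\beta^*$ with probability at most $4mrp$. So $\beta^*$ fails to be regular with probability at most $(9m)^{k+7}rp$.

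Suppose that $\beta^*$ is regular and the distribution is not perfect. By Proposition 1 and Lemma 7, $\beta^*$ lies on a component of codimension at least $k+1$ of one of at most $m^22^m$ varieties. Each is defined in degree at most $2mr$. Lemma 1 now gives

$$\Pr(\text{not perfect})\le(9m)^{k+7}rp+m^22^m(2mrp)^{k+1}. \tag{3}$$

Put $L=\log_2(9m)$ and $k=\lfloor\sqrt{m/L}\rfloor$. Let $\varepsilon=rp\,(9m)^82^{\sqrt{mL}}$ be the claimed bound. We may assume that $\varepsilon\le1$. Since $kL\le\sqrt{mL}$, the first term of (3) is at most $\varepsilon/(9m)$.

For the second term, we have $2mrp\le\varepsilon(9m)^{-7}2^{-\sqrt{mL}}$ and $(k+1)\sqrt{mL}\ge m$. So this term is at most $\varepsilon m^2(9m)^{-7}$. The sum of the two terms is at most $\varepsilon$. □

**Theorem 2** *The probability that the distribution is not perfect is at most $rp\,(4m)^{15m_2+37}$.*

**Proof:** We may assume that $x=(4m)^{31}rp$ is at most 1. If the distribution is not perfect, then $\beta^*\in\mathcal V_S$ for some d-connected triple and some minimal $S$. Let $\rho\ge1$ be the codimension of a component through $\beta^*$. By Lemmas 5 and 6, $\mathcal V_S$ belongs to a fixed list, depending on $\rho$, of at most $(4m)^{30\rho+15m_2+6}$ varieties. By Lemma 1, the probability is at most

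$$\sum_{\rho\ge1}(4m)^{30\rho+15m_2+6}(2mrp)^\rho=(4m)^{15m_2+6}\sum_{\rho\ge1}(x/2)^\rho\le(4m)^{15m_2+6}\,x.\qquad\square$$

**Proof of Theorem 3:** By Proposition 3, Theorems 1 and 2 apply with $u=r-1$. The condition on $b$ makes one of their bounds at most $\delta$. □

**Proof of Theorem 4:** If the parent in one of the edges is constant, it is independent of its child and the distribution is not perfect. Under uniform sampling, the parent is constant when its first parameter equals 1, which has probability $2^{-b}$. Under the Dirichlet scheme with three states, it is constant when both its parameters equal 0. Zero is a most likely value of each, so this has probability at least $4^{-b}$. These events are independent for different edges. □
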